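# Quantum parity learning survives local Markovian noise of any strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise in a quantum device seldom acts on one qubit at a time. Cross, Smith and Smolin showed that an $n$-bit parity can be learned from $O(\log n)$ quantum examples whose qubits are depolarized independently. We show that $O(\log n)$ examples, single-qubit measurements and polynomial time suffice under every known Markovian noise process with few-body terms, at any constant strength $g$ per qubit. The noise may be coherent, non-unital, time dependent and long ranged, and it may couple different examples. The worst-case query complexity is $\exp(e^{\Theta(g)})\log n$. The learner also tolerates unknown non-Markovian noise up to strength $\exp(-e^{\Theta(g)})$. We prove upper and lower bounds for both quantities. For independent depolarizing noise we determine the query complexity together with its leading constant.

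## I. Introduction

Fault-tolerant quantum computers can withstand correlated and even non-Markovian noise, provided that it is weak [1,2]. A few tasks can be done on bare qubits at high noise, but the analysis usually treats each qubit separately. Strong crosstalk can move the information in one qubit into correlations among many, where it decays much faster. We show that quantum parity learning survives this, and we determine what it costs.

The task is to identify a hidden parity of $n$ bits from quantum examples [3]. Cross, Smith and Smolin [4] proved that $O(\log n)$ examples suffice under independent depolarizing noise of any known constant rate below $1/2$, and they left more realistic noise for further study. The advantage was then observed experimentally [5]. Later theory covers label errors over larger fields [6], product distributions [7], and depolarizing noise throughout the circuit [8]. Ma, Su and Deng [9] recover heavy Fourier coefficients when outcomes are flipped, not necessarily independently, at a rate below a small constant. Error mitigation offers another route. Its overhead for local observables can be independent of $n$ for product noise, for Pauli noise, and for circuits with strict light cones [10–12]. For general correlated Markovian noise, however, inverting the evolution has an overhead exponential in the total error rate, which grows with $n$ [13,14].

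Here we allow any master equation whose terms act on at most $k$ qubits, with total strength at most $g$ on each qubit. We assume no geometry, no independence between examples, and no bound on the probability that a measurement outcome is flipped. As in [4], the noise model is known to the learner, although it need only be known approximately.

Our main result is that, for fixed $k$, parities can be learned efficiently from $\exp(e^{O(g+1)})\log n$ examples. Thus there is no noise threshold. Two-qubit noise can force any learner to use $\exp(e^{\Omega(g)})\log n$ examples, so polynomially many examples suffice up to $g=\Theta(\log\log n)$ and no further. We also settle the original model of [4]. If depolarization shrinks the Bloch vector by $\lambda$, the optimal number of examples is asymptotic to $4\ln n/\ln\frac1{1-\lambda^2}$. At high noise this is about $4\lambda^{-2}\ln n$, whereas the vote in [4] uses order $\lambda^{-4}\log n$.

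The proof runs the noise backward on an observable, in short steps, truncating after each one. Iterated short-time expansions are familiar from uniqueness proofs for kinetic hierarchies [15]. Kuwahara [16] obtained few-body approximations and concentration bounds for Hamiltonian dynamics; see also [17]. We also use randomized Pauli measurements [18] and sampling from an inverse series [13,14]. What we add is an approximate inverse for dissipative evolution of any duration whose cost does not depend on system size, and a concentration bound for it that holds when the examples interact.

Section II fixes the model and Section III recalls the noiseless case. Section IV treats depolarizing noise, then general noise, then the lower bounds. Section V discusses what remains open.

## II. Definitions

For $a\in\{0,1\}^n$, let $f_a(x)=\sum_j a_jx_j \bmod 2$, and let $|a|$ be the Hamming weight of $a$. A *quantum example* is the state
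$$
|\psi_a\rangle=2^{-n/2}\sum_{x\in\{0,1\}^n}|x,f_a(x)\rangle .
$$
It consists of $n$ *query qubits* and one *result qubit*. A learner requests $N$ examples, receives them after noise has acted, and must output $a$ exactly. A *quantum learner* may make any joint measurement. A *classical learner* receives only the outcomes of measuring every qubit in the computational basis.

Let $Q$ be the set of all qubits of all $N$ examples, and let $E$ be an inaccessible bath of any finite dimension. Consider a sum of superoperators $\Lambda=\sum_S\Lambda_S$, indexed by nonempty sets $S\subseteq Q$ with $|S|\le k$. Its *local strength* is
$$
\|\Lambda\|_{\rm loc}=\max_{q\in Q}\sum_{S\ni q}\|\Lambda_S\|_\diamond .
$$
By *$k$-local noise of strength $g$ with unknown part $\xi$* we mean a Lindblad evolution of $QE$,
$$
\dot\rho_t=(\mathcal L_t+\mathcal K_t+\mathcal E_t)(\rho_t),\qquad 0\le t\le g, \tag{1}
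$$
with piecewise constant generators of the following kinds.

1. $\mathcal L_t=\sum_S\mathcal L_{S,t}$, where $\mathcal L_{S,t}$ is a Lindblad generator on $S$ and $\|\mathcal L_t\|_{\rm loc}\le1$. The learner is given the list of these terms and their norms.
2. $\mathcal K_t=\sum_S\mathcal K_{S,t}$, where $\mathcal K_{S,t}$ is a difference of Lindblad generators on $S$ and $E$, and $\int_0^g\|\mathcal K_t\|_{\rm loc}\,dt\le\xi$.
3. $\mathcal E_t$ is any Lindblad generator on $E$.

The generators $\mathcal K_t,\mathcal E_t$ and the initial bath state are unknown and may depend on $a$. They describe both errors in the learner's model and coupling to a bath with memory.

Daggers on superoperators denote the Heisenberg picture. Each local term above satisfies $\Lambda_S^\dagger(I)=0$ and $\|\Lambda_S^\dagger(O)\|\le\|\Lambda_S\|_\diamond\|O\|$. It also commutes with left and right multiplication by operators on $Q\setminus S$, and so it annihilates such operators.

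Let $\mathcal R_q$ replace qubit $q$ by $I/2$. *Depolarizing noise of rate $\eta$* applies $\lambda\,\mathrm{id}+(1-\lambda)\mathcal R_q$ to every qubit, where $\lambda=1-2\eta$. It is generated by $\frac12\sum_q(\mathcal R_q-\mathrm{id})$ in time $g=2\ln(1/\lambda)$. The condition $\eta<1/2$ of [4] therefore says exactly that $g$ is finite.

## III. Learning from ideal queries

Without noise, a classical learner finds $a$ from $O(n)$ examples by solving linear equations. A quantum learner can apply a Hadamard gate to every qubit, which gives [4,19]
$$
\tfrac1{\sqrt2}\left(|0^n,0\rangle+|a,1\rangle\right). \tag{2}
$$
One example then reveals $a$ with probability $1/2$.

We will also use a local way of reading $a$. The Pauli operator $X_j$ fixes $|\psi_a\rangle$ if $a_j=0$ and maps it to an orthogonal state if $a_j=1$. Hence
$$
\langle\psi_a|X_j|\psi_a\rangle=1-a_j . \tag{3}
$$

## IV. Learning in the presence of noise

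We start with independent depolarizing noise, where the problem can be solved to leading order. We then turn to the general evolution (1) and finish by constructing the most harmful noise.

### A. Depolarizing noise

Fix $0<\eta<1/2$. A classical label agrees with the parity of its noisy input with probability $(1+\lambda^{|a|+1})/2$. Such attribute noise makes dense parities exponentially hard to learn [20], as we prove more generally in Section IV B.

For the quantum learner, put
$$
\kappa=\tfrac12\ln\frac1{1-\lambda^2},\qquad N^*=\frac{2\ln n}{\kappa}. \tag{4}
$$
*For every fixed $0<\epsilon<1$, an efficient learner finds any $a$ with probability $1-o(1)$ from $\lceil(1+\epsilon)N^*\rceil$ examples. With at most $(1-\epsilon)N^*$ examples, every quantum learner finds a uniformly random $a$ with probability $o(1)$.*

The learner measures the query qubits in the $X$ basis. By (2), bit $j$ of example $i$ is
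$$
y_{ij}=a_jb_i\oplus e_{ij},
$$
where the $b_i$ are uniform bits, each $e_{ij}$ is $1$ with probability $\eta$, and all are independent. The algorithm of [4] reads $b_i$ from the noisy result qubit. We read it from the other qubits instead.

The binary relative entropy satisfies $D(\frac12\|\eta)=\kappa$. Choose $0<\alpha<\lambda/2$ with $D(\frac12-\alpha\|\eta)\ge3\kappa/4$. Let $J$ be the set of columns of $y$ with mean at least $\frac12-\alpha$. If $|J|<\ln^2n$, output the indicator of $J$. Otherwise estimate each $b_i$ by the majority of row $i$ over $J$. Then estimate each $a_j$ by the majority of column $j$ over the rows with estimated $b_i=1$.

To analyze this, note that a column with $a_j=0$ enters $J$ with probability at most $e^{-3\kappa N/4}\le n^{-3/2}$. A column with $a_j=1$ is uniform, so it is missed with probability at most $e^{-2\alpha^2N}=n^{-\Omega(1)}$. By the union bound and Markov's inequality, with probability $1-o(1)$ we have $J\subseteq\operatorname{supp}a$ and $|J|\ge(1-\lambda/4)|a|$, and also $J=\operatorname{supp}a$ if $|a|\le2\ln^2n$. On this event an early output is correct, and the second stage is reached only if $|a|\ge\ln^2n$.

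In that case Hoeffding's inequality shows that every row has at most $(\frac12-\frac\lambda4)|a|$ errors in $\operatorname{supp}a$, except with probability $Ne^{-\lambda^2|a|/8}=o(1)$. This is fewer than $|J|/2$ errors, so all the $b_i$ are recovered. With probability $1-o(1)$, their sum $s$ is at least $(1+\epsilon/2)\ln n/\kappa$. A majority over these $s$ rows fails with probability at most $e^{-\kappa s}\le n^{-1-\epsilon/2}$. A union bound over the columns completes the argument.

For the converse, take $a$ uniformly at random. After depolarization, the cross terms of (2) have trace norm at most $\lambda^{|a|+1}$. Deleting them from all examples changes the success probability by at most $N\,\mathbb E\lambda^{|a|}=N(\frac{1+\lambda}2)^n=o(1)$. The remaining state is classical. Reveal the $b_i$ to the learner. The bits $a_j$ are then independent given the data, and the best guess for each is the majority of $s$ noisy copies. With probability $1-o(1)$ we have $s\le s_0=\lfloor(1-\epsilon/2)\ln n/\kappa\rfloor$. Even with $s_0$ copies, the binomial tail gives error probability $e^{-(\kappa+o(1))s_0}\ge n^{-1+\epsilon/3}$. All $n$ guesses are therefore right with probability at most $(1-n^{-1+\epsilon/3})^n+o(1)=o(1)$.

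### B. Local Markovian noise

We now allow the full evolution (1). Some such evolutions apply Hadamard gates and so help a classical learner. For the classical comparison only, we therefore assume that $\xi=0$ and that the noise does not turn coherences into populations. This means $\Delta\mathcal L_{S,t}=\Delta\mathcal L_{S,t}\Delta$, where $\Delta$ dephases every qubit. Correlated Pauli errors, amplitude damping and $ZZ$ couplings all qualify. Suppose also that the terms include $\gamma(\mathcal R_q-\mathrm{id})$ on every qubit, for some $\gamma>0$, and let $\tau=\min(g,1/(8k))$. *Then every classical learner has a target on which it succeeds with probability at most*
$$
N\left(e^{-n/(16k)}+e^{-\gamma\tau n/4}\right)+2^{-\lfloor n/2\rfloor}. \tag{5}
$$

Indeed, the populations follow a classical Markov chain, which we realize with independent Poisson clocks. Each bit is refreshed at rate $\gamma$, and each other term applies a stochastic map to $S$ at rate $\|\mathcal L_{S,t}\|_\diamond$. Let $a$ equal $1$ on a fixed set $J$ of $\lceil n/2\rceil$ positions and be uniform elsewhere. In a given example, the number of stochastic maps touching $J$ before time $\tau$ is Poisson with mean at most $|J|/(8k)$. It exceeds $|J|/(2k)$ with probability at most $e^{-|J|/(8k)}$. Otherwise half of $J$ is untouched, and one of these bits is refreshed before time $\tau$ except with probability $e^{-\gamma\tau|J|/2}$. That refresh can be moved to time zero, where it makes the whole example uniformly random. If this happens in every example, the data are independent of $a$. This proves (5).

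The quantum learner needs none of these extra assumptions. Our main result is as follows.

*There is an absolute constant $c$ with the following property. Let $M=2^{ck(g+1)}$. Under any $k$-local noise of strength $g$ with unknown part $\xi\le8^{-M}$, any number*
$$
N\ge8^M\ln(4n/\delta) \tag{6}
$$
*of examples suffices to find $a$ with probability at least $1-\delta$. The learner makes only single-qubit Pauli measurements. It uses a number of arithmetic operations polynomial in $n$, $N$ and the length of the description of $\mathcal L$.*

The learner measures every qubit in an independent, uniformly random Pauli basis. Let $\sigma$ be the product of the observed eigenstates. For each $j$ the learner evaluates, on $\sigma$, an observable designed to undo the effect of the noise on $X_j$. It then reads $a_j$ from (3).

We prove a more general estimate. Replace $|\psi_a\rangle$ by any multi-qubit state $\omega$, and replace $X_j$ by any Hermitian $A$ on $w\ge1$ qubits with $\|A\|\le1$. Let $0<\epsilon\le1$ and $\Gamma=(2^w/\epsilon)^M$. *If $\xi\le1/\Gamma$, the estimator $Y=Y(\sigma)$ constructed below satisfies*
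$$
\Pr\big[\,|Y-\operatorname{tr}\omega A|\ge\epsilon\,\big]\le2e^{-N/\Gamma}. \tag{7}
$$

**The measurement.** Measuring a qubit in a random Pauli basis and preparing the observed eigenstate is depolarization with $\lambda=1/3$. We absorb this into the noise. Extend (1) to time $T=g+3$, taking $\mathcal L_t=\frac{\ln3}3\sum_q(\mathcal R_q-\mathrm{id})$ and $\mathcal K_t=\mathcal E_t=0$ for $t>g$. We still have $\|\mathcal L_t\|_{\rm loc}\le1$, and
$$
\mathbb E\,\sigma=\operatorname{tr}_E\rho_T . \tag{8}
$$

**A norm for extensive observables.** Suppose $G=\sum_RG_R$, where each $G_R$ is Hermitian and acts on a set $R\subseteq Q$ of at most $d$ qubits. Let $|G|_d$ be the least $b$ for which some such decomposition satisfies
$$
\max_q\sum_{R\ni q}\|G_R\|\le b,\qquad\sum_R\|G_R\|\le bN .
$$
This is a norm, it does not increase with $d$, and $\|G\|\le N|G|_d$. We claim that
$$
|\mathcal L_t^\dagger G|_{d+k}\le(d+k)\,|G|_d . \tag{9}
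$$
The operator $\mathcal L_t^\dagger G$ is the sum of $\mathcal L_{S,t}^\dagger G_R$ over intersecting pairs $R,S$, and each such term acts on $R\cup S$. The sets $S$ meeting a given $R$ have total strength at most $d$, so the norms of all terms sum to at most $dbN$. For a fixed qubit $q$, the terms with $q\in R$ contribute at most $db$. Those with $q\in S$ contribute at most $kb$, because the $G_R$ meeting a given $S$ have total norm at most $kb$. This proves (9).

**Running the noise backward.** Let $A^{(i)}$ be $A$ acting on example $i$, and set
$$
v=w+\lceil\log_2(8/\epsilon)\rceil,\quad r=\lceil4kT\rceil,\quad V=4^rv,\quad W=kV,\quad B=2^V .
$$
We construct a continuous, piecewise smooth path $G(t)$ with $G(0)=\sum_iA^{(i)}$ such that
$$
|G(t)|_W\le B,\qquad|\dot G(t)|_W\le WB, \tag{10}
$$
$$
\int_0^T\|\dot G+\mathcal L_t^\dagger G\|\,dt\le\epsilon N/4 . \tag{11}
$$
The estimator is $Y=\operatorname{tr}[\sigma G(T)]/N$.

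Divide $[0,T]$ into $r$ equal steps, each of length at most $1/(4k)$. Give the successive steps the parameters $u=v,4v,\dots,4^{r-1}v$. Suppose the step with parameter $u$ begins at time $s$ and that $|G(s)|_{ku}\le2^u$. This holds for the first step because $|G(0)|_w\le1$. Within the step, define
$$
D_0=G(s),\qquad D_m(t)=-\int_s^t\mathcal L_{t'}^\dagger D_{m-1}(t')\,dt',\qquad G(t)=\sum_{m=0}^{3u-1}D_m(t). \tag{12}
$$
For $m\ge1$, induction using (9) gives
$$
|D_m(t)|_{k(u+m)}\le\int_s^t|\mathcal L_{t'}^\dagger D_{m-1}(t')|_{k(u+m)}\,dt'
\le2^u\binom{u+m}{m}\big(k(t-s)\big)^m\le2^{2u-m}. \tag{13}
$$
Summing over $m$ yields $|G(t)|_{4ku}\le2^{2u+1}\le2^{4u}$, which is the hypothesis for the next step. Since $\dot G=-\mathcal L_t^\dagger(D_0+\dots+D_{3u-2})$, we also get $|\dot G|_{4ku}\le4ku\,2^{4u}$. As $4u\le V$, this proves (10).

The residual is $\dot G+\mathcal L_t^\dagger G=\mathcal L_t^\dagger D_{3u-1}$. By (13) with $m=3u$, its operator norm integrates over the step to at most $2^{-u}N$. The sum over all steps is at most $2^{1-v}N\le\epsilon N/4$, which proves (11).

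**Concentration.** Since the examples interact, $Y$ is not an average of independent variables. We control it through
$$
Z(t)=\operatorname{tr}\big[\rho_t\,e^{\theta G(t)}\big],
$$
where $\theta$ is real and $z:=|\theta|BW\le1/8$. We will show that every path obeying (10), with $W\ge k$, satisfies
$$
\ln\frac{Z(T)}{Z(0)}\le|\theta|\int_0^T\|\dot G+\mathcal L_t^\dagger G\|\,dt+CN\,(z^2T+z\xi) \tag{14}
$$
for an absolute constant $C\ge1$. In this argument $O(x)$ denotes an operator of norm at most an absolute constant times $x$.

Fix $t$ and a decomposition of $G$ attaining its norm. Let $G_0$ be any partial sum of its terms, and let $P$ act on at most $W$ qubits. Before the $l$th nested commutator of $G_0$ with $P$ is taken, each term acts on at most $lW$ qubits. That commutator therefore multiplies the sum of the norms by at most $2lWB$, and the $m$-fold commutator has norm at most $(2WB)^m\,m!\,\|P\|$. This standard estimate [21] gives
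$$
\|e^{s\theta G_0}Pe^{-s\theta G_0}-P\|\le\sum_{m\ge1}(2z)^m\|P\|\le4z\|P\|,\qquad|s|\le1. \tag{15}
$$

Put $F=e^{\theta G/2}$. By Duhamel's formula and (15), applied to each term of $\dot G$,
$$
F^{-1}\Big(\frac d{dt}e^{\theta G}\Big)F^{-1}
=\theta\int_{-1/2}^{1/2}e^{s\theta G}\dot Ge^{-s\theta G}\,ds
=\theta\dot G+O(z^2N). \tag{16}
$$

Next let $\Lambda$ be $\mathcal L_t$ or $\mathcal K_t$, and fix one term $\Lambda_S$. Write $G=G_0+H$, where $H$ collects the terms meeting $S$. Let $h_S\le kB$ be the sum of their norms, and put $y=|\theta|h_S\le z$. The operator $U(s)=e^{-s\theta G_0}e^{s\theta G}$ solves
$$
U'(s)=\theta H(s)U(s),\qquad H(s)=e^{-s\theta G_0}He^{s\theta G_0}.
$$
By (15), $\|H(s)-H\|\le4zh_S$ and $\|H(s)\|\le2h_S$. For $U=U(1/2)$, the Dyson series then gives
$$
U=I+\tfrac12\theta H+O(zy),\qquad U^{-1}=I+O(y),\qquad UU^\dagger=I+\theta H+O(zy).
$$
With $F_0=e^{\theta G_0/2}$ we have $F=F_0U$ and $e^{\theta G}=F_0UU^\dagger F_0$. The factor $F_0$ acts only on $Q\setminus S$, so it passes through $\Lambda_S^\dagger$. Since $\Lambda_S^\dagger I=0$ and $\Lambda_S^\dagger H=\Lambda_S^\dagger G$, we obtain
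$$
F^{-1}\Lambda_S^\dagger(e^{\theta G})F^{-1}
=U^{-1}\Lambda_S^\dagger(UU^\dagger)(U^{-1})^\dagger
=\theta\Lambda_S^\dagger G+O\big(z|\theta|h_S\|\Lambda_S\|_\diamond\big).
$$
Exchanging the sums over $R$ and $S$ shows that $\sum_Sh_S\|\Lambda_S\|_\diamond\le WBN\|\Lambda\|_{\rm loc}$. Therefore
$$
F^{-1}\Lambda^\dagger(e^{\theta G})F^{-1}=\theta\Lambda^\dagger G+O\big(z^2N\|\Lambda\|_{\rm loc}\big),\qquad
\|\theta\Lambda^\dagger G\|\le zN\|\Lambda\|_{\rm loc}. \tag{17}
$$

The bath generator annihilates $e^{\theta G}$, since this operator acts trivially on $E$. Equations (1), (16) and (17) thus give $\dot Z=\operatorname{tr}[F\rho_tF\,\Omega]$, where
$$
\Omega=\theta(\dot G+\mathcal L_t^\dagger G)+O\big(z^2N+zN\|\mathcal K_t\|_{\rm loc}\big).
$$
The operator $F\rho_tF$ is positive and has trace $Z$, so $\dot Z\le\|\Omega\|Z$. Integrating proves (14). Each truncation error is measured against the physical state at the time it is made. The errors therefore add, and the later growth of $G$ does not amplify them.

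**Choice of parameters.** Let $\mu=\operatorname{tr}\omega A$. The examples are independent at time zero, so Hoeffding's lemma gives $Z(0)\le e^{N(\theta\mu+\theta^2/2)}$. At time $T$, Jensen's inequality and (8) give
$$
\mathbb E\,e^{\theta NY}\le\mathbb E\operatorname{tr}\big[\sigma e^{\theta G(T)}\big]=Z(T).
$$
Set $\Gamma_0=32CB^2W^2T/\epsilon^2$. If $\xi\le1/\Gamma_0$, then $Cz\xi\le|\theta|\epsilon/4$. We combine (11), (14) and Markov's inequality, once for each sign of $\theta$, to get
$$
\Pr\big[\,|Y-\mu|\ge\epsilon\,\big]\le2\exp\Big(-N\big[\tfrac12|\theta|\epsilon-2C\theta^2B^2W^2T\big]\Big).
$$
The choice $|\theta|=\epsilon/(8CB^2W^2T)$ has $z\le1/8$ and makes the right side $2e^{-N/\Gamma_0}$. Finally, $2^v\le(2^w/\epsilon)^5$ and $4^r=2^{O(k(g+1))}$, so $\Gamma_0\le\Gamma$ when $c$ is large enough. This proves (7).

**Computing the estimate.** Unrolling (12) expresses $G(T)$ as a sum and integral of the operators
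$$
(-1)^m\,\mathcal L_{S_m,t_m}^\dagger\cdots\mathcal L_{S_1,t_1}^\dagger A^{(i)},\qquad t_1<\dots<t_m . \tag{18}
$$
Each $S_l$ meets the support of $A^{(i)}$ or an earlier set. Fewer than $3u$ of the times lie in the step with parameter $u$. Hence $m\le V-v$, and (18) acts on at most $W$ qubits.

To sample a term, choose $i$ and $m\in\{0,\dots,V\}$ uniformly, and sort $m$ uniform times in $[0,T]$. Return zero if these times violate the rule above. Choose each $S_l$ among the eligible sets with probability $\|\mathcal L_{S_l,t_l}\|_\diamond/W$, returning zero with the leftover probability. Otherwise return the expectation of (18) in $\sigma$, multiplied by
$$
(V+1)\,\frac{(WT)^m}{m!}\,\prod_{l=1}^m\|\mathcal L_{S_l,t_l}\|_\diamond^{-1}.
$$
The result has mean $Y$ and absolute value at most $(V+1)e^{WT}$. Because $\sigma$ is a product state, evaluating it takes $2^{O(W)}$ operations. Both quantities are at most $\Gamma$ for large enough $c$. By Hoeffding's inequality, $O(\Gamma^2\epsilon^{-2}\log(4n/\delta))$ such samples determine $Y$ within $\epsilon$, except with probability $\delta/(2n)$. No further examples are used.

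Now take $A=X_j$ and $\epsilon=1/4$, so that $\Gamma=8^M$, and use the same $\sigma$ for every $j$. By (6), (7) and a union bound, with probability at least $1-\delta$ all $n$ computed values differ from $1-a_j$ by less than $1/2$. Rounding recovers $a$, which proves the main result.

For Pauli noise with $\xi=0$, the learner needs to know only $g$ and $k$. In that case $\mathcal L_t^\dagger X_j^{(i)}=-\nu_i(t)X_j^{(i)}$ with $0\le\nu_i\le1$. The path $G(t)=\sum_i\exp(-\int_t^T\nu_i)\,X_j^{(i)}$ has zero residual and obeys (10) with $B=1$ and $W=k$. Its endpoint does not depend on the noise. The mean of $Y$ is $0$ if $a_j=1$ and at least $e^{-T}$ if $a_j=0$. The same use of (14) shows that $O(k^2Te^{2T}\log(2n/\delta))$ examples suffice.

### C. Worst-case noise

The double exponential in (6) cannot be avoided, and neither can the small tolerance for unknown noise. Let $42\le g\le21\log_2n$ and
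$$
\lambda_g=\exp\big(-2^{\lfloor g/42\rfloor}\big).
$$
*There is a known $2$-local noise of strength $g$, with $\xi=0$, under which every quantum learner using*
$$
N\le\frac{\ln n}{8\lambda_g} \tag{19}
$$
*examples succeeds with probability at most $2\exp(-n^{1/4}/2)$ on some target. If an unknown part $\xi=12\lambda_g$ is allowed, there is a $2$-local model of strength $g$ for which no number of examples guarantees success probability above $1/2$.* In both constructions the noise acts identically and independently on the examples.

The idea is that entangling dynamics amplifies local decoherence, as in lower bounds for error mitigation [22]. Let $D=\lfloor g/42\rfloor-1$ and $\ell=2^D\le\sqrt n/2$. Consider a block consisting of one *root* qubit and $\ell-1$ query qubits with $a_j=0$. The latter are in the state $|+\rangle$.

Fix a Pauli operator $P$. One layer of gates rotates $P$ to $Z$ on the root and takes the other qubits to $|0\rangle$. Then $D$ layers of CNOT gates encode the root in the span of $|0^\ell\rangle$ and $|1^\ell\rangle$. Apply the generator $\rho\mapsto(Z\rho Z-\rho)/2$ to every qubit of the block for unit time, and undo the gates. The other qubits return exactly to $|+\rangle$. On the root, the two Pauli components other than $P$ are multiplied by $e^{-\ell}$. Doing this for $P=X,Y,Z$ depolarizes the root with parameter $e^{-2\ell}=\lambda_g$.

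Every gate is $e^{-iH}$ for some $\|H\|\le\pi$, so a layer takes time at most $2\pi$ at local strength one. The whole process takes time at most $12\pi(D+1)+3\le41(D+1)\le g-1$.

To prove (19), divide the query qubits into $\lfloor n/\ell\rfloor\ge\sqrt n$ blocks. Let $a$ be uniform on the roots and zero elsewhere. Each root of each example is independently replaced by $I/2$ with probability $1-\lambda_g$. Let $J$ be the set of root positions that are replaced in all $N$ examples. Each position belongs to $J$ independently, with probability
$$
(1-\lambda_g)^N\ge e^{-2\lambda_gN}\ge n^{-1/4}.
$$
Reveal to the learner all the replacements and all bits of $a$ outside $J$. Tracing out $J$ from $|\psi_a\rangle$ adds $\sum_{j\in J}a_jx_j$ to the result bit, with uniformly random $x_j$. This addition is a uniform bit for every nonzero restriction $a_J$. The learner's state therefore takes at most two values as $a_J$ ranges over $2^{|J|}$ strings. Its success probability is at most
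$$
\mathbb E\,2^{1-|J|}\le2\big(1-\tfrac12n^{-1/4}\big)^{\sqrt n}\le2\exp(-n^{1/4}/2).
$$

For the second claim, take the targets $0^n$ and $10^{n-1}$. Use two blocks, rooted at the first query qubit and at the result qubit. After the process above, all other qubits are in $|+\rangle$. The two roots are in a state $(1-p)I/4+p\,\omega_a$, where $\omega_a$ is a density matrix and $p=1-(1-\lambda_g)^2\le2\lambda_g$. In the remaining time, let the unknown noise replace the two roots by $(I-\omega_a)/3$ with probability $3p/(1+3p)$. This requires strength at most $2\ln(1+3p)\le12\lambda_g$, and it leaves the roots exactly in the state $I/4$. The two targets, each with an admissible unknown part, now produce identical data.

## V. Conclusion

Parities can be learned efficiently from logarithmically many quantum examples under any known few-body Markovian noise of constant strength. For fixed $k\ge2$, the worst-case cost is $\exp(e^{\Theta(g)})\log n$, and the tolerance for unknown noise is $\exp(-e^{\Theta(g)})$. When the noise includes depolarization and does not turn coherences into populations, a classical learner needs $2^{\Omega(n)}$ examples. The exponential separation in query complexity therefore persists under strong crosstalk, with no computational assumption. The estimate (7) applies to every input state, so it also gives error mitigation for local observables with a sampling overhead independent of system size.

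An experiment would need only single-qubit measurements and a noise model whose error per qubit is below a constant. Methods for learning local Lindbladians [23,24] are a natural source of such a model. Our general constants are large, and we have not determined the constant in the top exponent or its dependence on $k$. The lower bound also uses interactions that spread a qubit over exponentially many others. Whether noise confined to a lattice allows $\exp(\mathrm{poly}(g))\log n$ examples remains open.
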